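\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{indentfirst}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assmp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}

\begin{document}

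\title{Mean-variance selection with jumps and no shorting: Sharp Poisson bounds on crossings and losing phases under deterministic coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean-variance selection without short sales in a jump-diffusion market with bounded, deterministic and nondegenerate coefficients. Shi and Xu solved this problem by two coupled Riccati equations. The coupling arises because the efficient wealth can jump across a vertex point, above which the portfolio has nonpositive expected return. We determine how far this solution can be simplified. Solving $k$ scalar equations in turn gives exactly the best Sharpe ratio $\Theta_k$ of portfolios with $k$ alternating phases of nonnegative and nonpositive expected return. Let $\Theta$ be the maximal Sharpe ratio and $L=\log(1+\Theta^2)$. Over all markets with a given $L>0$, we prove
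\[
\inf\,(1+\Theta_k^2)=\sum_{j=0}^{\lfloor k/2\rfloor}\frac{L^j}{j!}.
\]
As $L\to\infty$, about $2L$ phases are therefore necessary and sufficient to guarantee a fixed fraction of $\Theta$. For constant coefficients the threshold is $L$. The number of crossings of the efficient wealth is stochastically dominated by twice a Poisson variable with mean $L$, and this is sharp even for constant coefficients. With a random drift, $\Theta_k$ can be arbitrarily small while $\Theta$ is arbitrarily large, for any fixed $k$.
\end{abstract}

\section{Introduction.}

The mean-variance (MV) criterion of Markowitz \cite{Ma} was carried over to dynamic trading by Li and Ng \cite{LN} and by Zhou and Li \cite{ZL}. For continuous prices, a ban on short sales was treated by Li, Zhou and Lim \cite{LZL} and, with random coefficients, by Hu and Zhou \cite{HZ}. In these two models the efficient wealth is steered towards a level $d^*$, the vertex point, and never passes it. One scalar Riccati equation then determines the efficient frontier.

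Jumps change this picture. Czichowsky and Schweizer \cite{CS} showed in a semimartingale model that the optimal strategy switches between two feedback rules whenever the wealth jumps across the vertex. Hu, Shi and Xu \cite{HSX} solved the resulting stochastic Riccati system. For deterministic coefficients, Shi and Xu \cite{SX} expressed the solution through two coupled ordinary differential equations (ODEs). They stressed that these cannot be solved one after the other, and thereby corrected earlier solutions such as that of Bi and Guo \cite{BG}.

The coupling has an economic meaning. Above the vertex, the efficient portfolio has nonpositive expected return: the investor loses money on purpose in order to reduce variance. Cui, Li, Wang and Zhu \cite{CLWZ} studied this behaviour in discrete time. Cui, Li and Li \cite{CLL} characterized the discrete-time cone-constrained markets in which it is absent, computed the one-step probabilities of crossing the vertex, and proposed to remove it by admitting only portfolios with nonnegative expected return. Monotone MV preferences offer another remedy; see \v{C}ern\'y, Ruf and Schweizer \cite{CRS}.

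These works show that crossings can occur. To our knowledge, they leave three quantitative questions open. How often can the efficient wealth cross the vertex? How much is lost if only a few losing phases are allowed? If one solves the two ODEs of \cite{SX} alternately, how many steps are needed? This paper gives sharp answers in the model of \cite{SX}.

We first show that the last two questions are the same. The $k$-th alternating step yields the best Sharpe ratio $\Theta_k$ among portfolios with $k$ phases, which are gaining and losing in turn (Theorem \ref{thm:phase}). Next, let $\Theta$ be the maximal Sharpe ratio, $L=\log(1+\Theta^2)$, and $C$ the number of crossings of the efficient wealth. Write $\Poi(a)$ for a Poisson variable with mean $a$. Our main result, Theorem \ref{thm:main}, is
\[
\inf\frac{1+\Theta_k^2}{1+\Theta^2}=\inf\PP(C\leq k)=\PP\big(2\Poi(L)\leq k\big),
\]
where the infima run over all markets with bounded, deterministic, nondegenerate coefficients and the given $L>0$. The bound involves neither the number of stocks nor the jump intensity. For example, without losing phases no positive Sharpe ratio is guaranteed. One losing phase guarantees a squared Sharpe ratio of $L$, and two guarantee $L+L^2/2$, against the optimum $e^L-1$. None of these guarantees can be raised, even in arbitrage-free markets with two stocks.

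For constant coefficients the two infima separate. The wealth may still cross about $2L$ times (Proposition \ref{prop:cross}), but for large $L$ only about $L$ phases matter (Theorem \ref{thm:const}). For the random coefficients of \cite{HSX}, there is no guarantee of this kind (Proposition \ref{prop:random}).

Iterating over the number of permitted switches is a standard device in optimal switching; see, e.g., Djehiche, Hamad\`ene and Popier \cite{DHP}. The new ingredient here is a two-sided comparison of the iterates with the jump counts of two-state Markov chains (Theorem \ref{thm:sandwich}). It rests on a convex duality estimate for the Riccati drivers.

Section \ref{sec:pf} sets up the problem with a limited number of phases, and Section \ref{sec:one} solves it. Section \ref{sec:sharp} contains the sharp bounds and the extremal markets. The constant-coefficient bound is proved in Section \ref{sec:proof}. Section \ref{sec:ex} gives further examples.

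\section{Problem formulation.}\label{sec:pf}

Fix $T>0$ and a filtered probability space satisfying the usual conditions. Relative to its filtration, let $W$ be an $n$-dimensional Brownian motion and $N$ an independent Poisson random measure on $\R_+\times\cE$ with compensator $\nu(\mathrm d\xi)\dd t$, where $\nu(\cE)<\infty$. The compensated measure is $\widetilde N$. Several Poisson measures, as in \cite{SX}, are covered by taking $\cE$ to be a disjoint union. We write $y^\pm=\max\{\pm y,0\}$. A formula containing $\pm$ and $\mp$ stands for two formulas. Differential equations and inequalities concern Lipschitz functions and hold almost everywhere.

The interest rate is zero, and $m$ stocks have prices
\[
\mathrm dS_{i,t}=S_{i,t-}\dd R_{i,t},\qquad
\mathrm dR_t=\mu_t\dd t+\sigma_t\dd W_t+\int_{\cE}\beta_t(\xi)\widetilde N(\mathrm dt,\mathrm d\xi).
\]
Except in Subsection \ref{sec:random}, a \emph{market} is such a model satisfying the following condition from \cite{SX}.

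\begin{assmp}\label{ass}
The coefficients $\mu,\sigma,\beta$ are deterministic, Borel and bounded. Each component of $\beta$ exceeds $-1$. For some $\delta>0$ and all $t$,
\[
\Sigma_t:=\sigma_t\sigma_t^\top+\int_{\cE}\beta_t\beta_t^\top\dd\nu\geq\delta I_m .
\]
\end{assmp}

Let $\cU$ be the set of predictable $\R^m_+$-valued processes $\pi$ with $\E\int_0^T|\pi_t|^2\dd t<\infty$. The wealth is $X^\pi_t=x+\int_0^t\pi_s^\top\dd R_s$, and its drift is $\pi_t^\top\mu_t$.

For $k\geq1$, we say that $\pi\in\cU$ has \emph{$k$ phases}, and write $\pi\in\cU_k$, if there are stopping times $0=\tau_0\leq\tau_1\leq\dots\leq\tau_k=T$ such that
\begin{equation}\label{phases}
(-1)^{j-1}\pi_t^\top\mu_t\geq0\quad\text{for }t\in(\tau_{j-1},\tau_j],\quad j=1,\dots,k.
\end{equation}
Odd phases are called gaining and even phases losing. A phase may be empty, so $\cU_k\subseteq\cU_{k+1}$. Thus $\cU_1$ consists of the portfolios whose wealth is a submartingale, and $\cU_{2j+1}$ allows $j$ losing phases. Put $\cU_0=\{0\}$ and $\cU_\infty=\cU$. Given $z>x$, the problem is to
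\begin{equation}\label{MV}
\text{minimize }\Var(X_T^\pi)\quad\text{subject to}\quad\E[X_T^\pi]=z,\quad\pi\in\cU_k.
\end{equation}
The case $k=\infty$ is the problem of \cite{SX}. With the convention $0/0=0$, define
\[
\Theta_k=\sup_{\pi\in\cU_k}\frac{(\E[X_T^\pi]-x)^+}{\sqrt{\Var(X_T^\pi)}},\qquad
\Theta=\Theta_\infty,\qquad L=\log(1+\Theta^2).
\]
The set $\cU_k$ need not be convex, but it is a cone. Hence a familiar reduction applies; compare \cite[Lemma 2.1]{CS}.

\begin{lemma}\label{lem:cone}
We have
\begin{equation}\label{LQ}
p:=\inf_{\pi\in\cU_k}\E[(X_T^\pi-x-1)^2]=\frac1{1+\Theta_k^2}.
\end{equation}
If $0<p<1$ and $\pi$ attains this infimum, then $\frac{z-x}{1-p}\pi$ solves \eqref{MV}, with variance $(z-x)^2/\Theta_k^2$.
\end{lemma}

\begin{proof}
For $G=X_T^\pi-x\neq0$,
\[
\min_{c\geq0}\E[(cG-1)^2]=1-\frac{((\E G)^+)^2}{\E[G^2]}
=\Big(1+\frac{((\E G)^+)^2}{\Var G}\Big)^{-1}.
\]
This gives \eqref{LQ}. A minimizer has Sharpe ratio $\Theta_k$, and the optimality of $c=1$ gives $\E G=\E[G^2]=1-p$. Rescaling it to have mean $z-x$ proves the second claim.
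\end{proof}

\section{Solving the Riccati equations one by one.}\label{sec:one}

\subsection{Estimates for the drivers.}

For $r>0$, $u\in\R$ and $v\in\R^m_+$, set
\begin{align*}
g_r(u)&=u^2+(r-1)[(u-1)^+]^2,\\
J_\pm(t,v,r)&=\mp2v^\top\mu_t-|v^\top\sigma_t|^2-\int_{\cE}g_r(\mp v^\top\beta_t)\dd\nu,\\
f_\pm(t,r)&=\max_{v\in\R^m_+}J_\pm(t,v,r).
\end{align*}
The function $g_r(u)-\min\{1,r\}u^2$ is convex and nonnegative. So $J_\pm$ is strongly concave in $v$ and has a unique maximizer $\hat v_\pm(t,r)$, which is Borel in $(t,r)$. Since $J_\pm(t,0,r)=0$, we have $f_\pm\geq0$ and
\begin{equation}\label{vbound}
\mp\hat v_\pm(t,r)^\top\mu_t\geq0,\qquad
|\hat v_\pm(t,r)|\leq\frac{2|\mu_t|}{\delta\min\{1,r\}}.
\end{equation}
Also $f_\pm(t,1)\leq|\mu_t|^2/\delta$. With $\hat u_\pm=\mp\hat v_\pm(t,r)^\top\beta_t$, define
\[
\lambda_\pm(t,r)=\nu(\hat u_\pm>1),\qquad
\gamma_\pm(t,r)=r\int_{\cE}[(\hat u_\pm-1)^+]^2\dd\nu .
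\]

\begin{lemma}\label{lem:driver}
Fix $t$ and a sign, and omit both from the notation. For all $r,\theta>0$,
\begin{gather}
\lambda(r)+\gamma(r)\leq f(r),\label{Da}\\
(1-1/\theta)\gamma(r)\leq f(r/\theta)-f(r)\leq(\theta-1)\gamma(r),\label{Db}\\
\min\{1,\theta\}f(r)\leq f(r/\theta)\leq\max\{1,\theta\}f(r).\label{Dc}
\end{gather}
In particular, $f$ is locally Lipschitz and differentiable, with $-rf'(r)=\gamma(r)$.
\end{lemma}

\begin{proof}
For $s>0$, the maps $g_s'/2$ and $g_{1/s}'/2$ are increasing, inverse to each other, and vanish at zero. Young's inequality gives
\[
2uw\leq g_s(u)+g_{1/s}(w),\quad\text{with equality if }w=g_s'(u)/2.
\]
Let $\hat v,\hat u$ correspond to $r$, and put $\hat w=g_r'(\hat u)/2$. Then $(\hat w-1)^+=r(\hat u-1)^+$. The first-order condition on the cone $\R^m_+$ reads
\[
\mp v^\top\mu\leq v^\top\sigma\sigma^\top\hat v+\int_{\cE}(\mp v^\top\beta)\hat w\dd\nu,\qquad v\in\R^m_+,
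\]
with equality at $v=\hat v$. Combining the two displays, we get
\begin{equation}\label{dual}
J(v,s)\leq|\hat v^\top\sigma|^2+\int_{\cE}g_{1/s}(\hat w)\dd\nu,\qquad v\in\R^m_+,\ s>0,
\end{equation}
with equality at $(v,s)=(\hat v,r)$.

Now $g_{1/r}\geq0$, and $g_{1/r}(\hat w)=1+2r(\hat u-1)+r(\hat u-1)^2$ on $\{\hat u>1\}$. The equality case of \eqref{dual} therefore gives \eqref{Da}. Next,
\[
g_{\theta/r}(\hat w)-g_{1/r}(\hat w)=(\theta-1)r[(\hat u-1)^+]^2,
\]
so \eqref{dual} with $s=r/\theta$ gives the upper bound in \eqref{Db}. The lower bound is $f(r/\theta)\geq J(\hat v,r/\theta)$. The upper bound in \eqref{Dc} follows from \eqref{Da} and \eqref{Db}. Applying it to the pair $(r/\theta,1/\theta)$ gives the lower bound. The last assertion follows from \eqref{Dc} and by letting $\theta\to1$ in \eqref{Db}.
\end{proof}

In our notation, the coupled system \cite[(3.8)]{SX} is\footnote{The drivers of \cite{SX} are $H_\pm^*=-P_\pm f_\pm(t,P_\mp/P_\pm)$, after correcting two misprints: $H_+$ should be $H_-$ in (3.11) there, and the bracket multiplying $P_-$ under the integral in (3.12) should not be squared.}
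\begin{equation}\label{Ric}
\dot P_{\pm,t}=P_{\pm,t}\,f_\pm(t,r_{\pm,t}),\qquad
r_{\pm}:=\frac{P_{\mp}}{P_{\pm}},\qquad P_{\pm,T}=1.
\end{equation}
To solve it one equation at a time, start from $P^0_\pm\equiv1$ and define, for $k\geq1$,
\begin{equation}\label{Rick}
\dot P^k_{\pm,t}=P^k_{\pm,t}\,f_\pm(t,r^k_{\pm,t}),\qquad
r^k_{\pm}:=\frac{P^{k-1}_{\mp}}{P^k_{\pm}},\qquad P^k_{\pm,T}=1.
\end{equation}
Computing $P^k_-$ requires $k$ scalar ODEs. We also write $P^\infty_\pm=P_\pm$.

\begin{lemma}\label{lem:exist}
Equations \eqref{Ric} and \eqref{Rick} have unique positive solutions on $[0,T]$. They are nondecreasing in $t$, and $P_\pm\leq P_\pm^{k+1}\leq P_\pm^k\leq1$.
\end{lemma}

\begin{proof}
Let $F_\pm(t,a,b)=af_\pm(t,a/b)$. By \eqref{Dc}, this function is nondecreasing in $a$ and $b$, locally Lipschitz on $(0,\infty)^2$ uniformly in $t$, and satisfies $0\leq F_\pm\leq c\max\{a,b\}$. For the reciprocals $Q=1/P$ the equations become
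\[
-\dot Q_\pm=F_\pm(t,Q_\pm,Q_\mp),\qquad-\dot Q^k_\pm=F_\pm(t,Q^k_\pm,Q^{k-1}_\mp),
\]
with terminal value $1$. Backward in time the solutions are nondecreasing and cannot explode, so they exist uniquely on $[0,T]$. The ordering follows by induction from the scalar comparison theorem.
\end{proof}

\subsection{Solution to \eqref{MV}.}

Let $\iota_j$ be the sign $-$ for odd $j$ and $+$ for even $j$. The case $k=\infty$ below is \cite[Theorem 4.3]{SX}; our proof covers it as well.

\begin{thm}\label{thm:phase}
For $0\leq k\leq\infty$,
\begin{equation}\label{value}
1+\Theta_k^2=1/P^k_{-,0}.
\end{equation}
Suppose $\Theta>0$ and $k\geq1$. Then $\Theta_k>0$. Put $d_k=(z-xP^k_{-,0})/(1-P^k_{-,0})$ and $Y=X-d_k$. For finite $k$, an optimal portfolio for \eqref{MV} is
\begin{equation}\label{feedk}
\pi_t=\hat v_{\iota_j}\big(t,r^{k-j+1}_{\iota_j,t}\big)\,(Y_{t-})^{\iota_j},\qquad t\in(\tau_{j-1},\tau_j],
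\end{equation}
where $\tau_j=\inf\{t\geq\tau_{j-1}:\iota_jY_t<0\}\wedge T$ for $1\leq j<k$. For $k=\infty$, an optimal portfolio is
\begin{equation}\label{feed}
\pi_t^*=\hat v_+(t,r_{+,t})Y_{t-}^++\hat v_-(t,r_{-,t})Y_{t-}^-.
\end{equation}
\end{thm}

\begin{proof}
The case $k=0$ is trivial. We solve \eqref{LQ}, so in this proof $Y=X-x-1$ and $Y_0=-1$. For $1\leq i\leq\infty$ put
\[
\phi^i_\pm(t,y)=P^i_{\pm,t}(y^\pm)^2+P^{i-1}_{\mp,t}(y^\mp)^2 .
\]
These functions are convex in $y$, nondecreasing in $t$, and equal to $y^2$ at $T$. By Lemma \ref{lem:exist}, for $i\geq2$,
\begin{equation}\label{switch}
\phi^i_\pm\leq\phi^{i-1}_\mp,\quad\text{with equality where }\pm y\leq0.
\end{equation}
Each such $\phi$ has a Lipschitz derivative in $y$, so the Meyer--It\^o formula \cite[Chapter IV, Theorems 70 and 71]{Pr} applies without a local time term. Setting $\phi_{yy}(t,0)=0$, the drift of $\phi(t,Y_t)$ is $\phi_t+\cL_{\pi_t}\phi$ evaluated at $(t,Y_{t-})$, where
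\[
\cL_\pi\phi=\phi_y\pi^\top\mu+\tfrac12\phi_{yy}|\pi^\top\sigma|^2
+\int_{\cE}\big[\phi(t,y+\pi^\top\beta)-\phi-\phi_y\pi^\top\beta\big]\dd\nu.
\]
This drift is bounded by $c(Y_{t-}^2+|\pi_t|^2)$ in absolute value, and $\E\sup_tY_t^2<\infty$. So the local martingale part is a martingale.

For $\pm y>0$, substitution and \eqref{Rick} give
\begin{equation}\label{drift1}
(\partial_t+\cL_\pi)\phi^i_\pm
=y^2P^i_{\pm}\big[f_\pm(t,r^i_\pm)-J_\pm(t,\pi/|y|,r^i_\pm)\big]\geq0,
\end{equation}
with equality at $\pi=|y|\hat v_\pm(t,r^i_\pm)$. For $\pm y\leq0$, convexity gives
\begin{equation}\label{drift2}
(\partial_t+\cL_\pi)\phi^i_\pm\geq(\partial_y\phi^i_\pm)\,\pi^\top\mu\geq0
\quad\text{provided }\mp\pi^\top\mu\geq0\text{ or }y=0.
\end{equation}

Let $k<\infty$ and $\pi\in\cU_k$. In phase $j$ use the function $\phi^{k-j+1}_{\iota_j}$. By \eqref{phases}, \eqref{drift1} and \eqref{drift2}, its drift is nonnegative there. By \eqref{switch}, passing to the next function at $\tau_j$ does not decrease the value. Optional sampling yields
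\begin{equation}\label{lower}
\E[Y_T^2\mid\mathcal F_0]\geq\phi^k_-(0,Y_0).
\end{equation}
The argument is valid for any square-integrable initial value. For $Y_0=-1$ the right side is $P^k_{-,0}$.

By \eqref{vbound}, the feedback \eqref{feedk} gives a Lipschitz equation in each phase and defines an element of $\cU_k$. For $j<k$ we have $\iota_jY_{t-}\geq0$ throughout phase $j$, so the drift vanishes. It also vanishes in the last phase, because $\pi=0$ and $\phi^1_{\iota_k}=y^2$ where $\iota_ky\leq0$. For $j<k$, either $\tau_j=T$ or $\iota_jY_{\tau_j}\leq0$, so \eqref{switch} is an equality at $\tau_j$. Thus \eqref{lower} is an equality.

For $k=\infty$ we have $\phi^\infty_+=\phi^\infty_-$, and \eqref{drift1} holds on both half-lines. The drift is nonnegative for every $\pi\in\cU$ and zero for \eqref{feed}.

Lemma \ref{lem:cone} now gives \eqref{value}. By \eqref{Dc}, whether $f_-(t,r)$ is positive does not depend on $r$. Hence $P_{-,0}<1$ implies $P^k_{-,0}<1$ for $k\geq1$. The feedback rules are positively homogeneous, and the rescaling in Lemma \ref{lem:cone} replaces the level $x+1$ by $d_k$.
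\end{proof}

\section{Sharp bounds on phases and crossings.}\label{sec:sharp}

From now on $\Theta>0$. Let $C$ be the number of times in $(0,T]$ at which the wealth under \eqref{feed} passes strictly from one side of $d^*=d_\infty$ to the other. It does not depend on $z>x$. Along the solution of \eqref{Ric}, write
\[
h_{\pm,t}=f_\pm(t,r_{\pm,t}),\qquad\lambda_{\pm,t}=\lambda_\pm(t,r_{\pm,t}),\qquad
\gamma_{\pm,t}=\gamma_\pm(t,r_{\pm,t}).
\]
By \eqref{Da} and \eqref{value},
\begin{equation}\label{budget}
\lambda_\pm+\gamma_\pm\leq h_\pm=\dot P_\pm/P_\pm,\qquad\int_0^Th_{-,t}\dd t=L.
\end{equation}

\subsection{Comparison with two-state Markov chains.}

Let $\rho=(\rho_-,\rho_+)$ be a pair of bounded nonnegative Borel functions. Consider the Markov chain on $\{-,+\}$ that starts in $-$ at time $0$ and leaves the state $\pm$ at rate $\rho_{\pm,t}$. Denote by $K^\rho$ its number of jumps in $(0,T]$.

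\begin{lemma}\label{lem:chain}
Let $w^k_\pm$, $k\geq0$, be Lipschitz functions on $[0,T]$, and put $w^{-1}_\pm=0$.
\begin{enumerate}
\item[(i)] If $w^k_{\pm,T}\geq1$ and $\dot w^k_\pm\leq\rho_\pm(w^k_\pm-w^{k-1}_\mp)^+$ for all $k$, then $w^k_{-,0}\geq\PP(K^\rho\leq k)$.
\item[(ii)] If $w^k_{\pm,T}\leq1$ and $\dot w^k_\pm\geq\rho_\pm(w^k_\pm-w^{k-1}_\mp)$ for all $k$, then $w^k_{-,0}\leq\PP(K^\rho\leq k)$.
\item[(iii)] $\PP(K^\rho\leq k)$ is nonincreasing in $\rho$ and continuous under uniform convergence of $\rho$.
\item[(iv)] Let $a=\int_0^T\rho_-\dd t$. If $\rho_+=\rho_-$, then $K^\rho$ has the law of $\Poi(a)$. In general
$\PP(K^\rho\leq k)\geq\PP(2\Poi(a)\leq k)$, and the difference tends to zero if $\rho_-$ is fixed and $\rho_+\equiv M\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q^k_{\pm,t}$ be the probability of at most $k$ jumps in $(t,T]$ when the state at $t$ is $\pm$. The backward equations are
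\[
\dot q^k_\pm=\rho_\pm(q^k_\pm-q^{k-1}_\mp),\qquad q^k_{\pm,T}=1,\qquad q^{-1}_\pm=0.
\]
Put $D^k_\pm=q^k_\pm-q^{k-1}_\mp$. Then $D^0_\pm>0$. For $k\geq1$ we have $D^k_{\pm,T}=0$ and $\dot D^k_\pm=\rho_\pm D^k_\pm-\rho_\mp D^{k-1}_\mp$. By induction $D^k_\pm\geq0$, so the backward equations remain true with a positive part on the right. Statements (i) and (ii) follow by induction on $k$ from the scalar comparison theorem.

If $\rho\leq\rho'$, then $q$ satisfies the hypothesis of (i) for $\rho'$. This proves the monotonicity in (iii). The continuity follows from Gronwall's inequality.

The first claim in (iv) is clear. When $\rho_+\equiv M$, let the chain leave $-$ at the points of a Poisson process with intensity $\rho_-$. Let its stays in $+$ last $E_1/M,E_2/M,\dots$, with independent standard exponential variables $E_i$. Almost surely, for large $M$, each stay ends before the next point and before $T$. Then $K^\rho$ is twice the number of points. This proves the convergence, and (iii) gives the inequality.
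\end{proof}

\begin{thm}\label{thm:sandwich}
In every market and for every integer $k\geq0$,
\begin{gather}
\PP(K^h\leq k)\leq\frac{1+\Theta_k^2}{1+\Theta^2}\leq\PP(K^\gamma\leq k),\label{sand}\\
\PP(K^h\leq k)\leq\PP(K^\lambda\leq k)\leq\PP(C\leq k).\label{cross}
\end{gather}
If $\nu(\hat u_\pm=1)=0$ along the solution of \eqref{Ric}, then $C$ has the law of $K^\lambda$.
\end{thm}

\begin{proof}
Set $w^k_\pm=P_\pm/P^k_\pm$ and $w^{-1}_\pm=0$. The ratio in \eqref{sand} is $w^k_{-,0}$. For $k\geq1$ put $\theta=w^{k-1}_\mp/w^k_\pm$. Then $r^k_\pm=r_\pm/\theta$, and
\begin{equation}\label{wdot}
\dot w^k_\pm=w^k_\pm\big[f_\pm(t,r_\pm)-f_\pm(t,r_\pm/\theta)\big].
\end{equation}
The upper bound in \eqref{Db} and the lower bound in \eqref{Dc} give
\begin{equation}\label{wineq}
\gamma_\pm(w^k_\pm-w^{k-1}_\mp)\leq\dot w^k_\pm\leq h_\pm(w^k_\pm-w^{k-1}_\mp)^+ .
\end{equation}
This also holds for $k=0$, since $\dot w^0_\pm=h_\pm w^0_\pm$ and $\gamma_\pm\leq h_\pm$. Lemma \ref{lem:chain}(i) and (ii) yield \eqref{sand}.

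Under \eqref{feed}, the process $Y=X-d^*$ is a continuous stochastic exponential, up to a constant factor, between the points of $N$. So it keeps its sign there. At a point $(t,\xi)$ with $\pm Y_{t-}>0$, we have $Y_t=Y_{t-}(1-\hat u_{\pm,t}(\xi))$. The sign flips if $\hat u_\pm>1$, and $Y$ is absorbed at zero if $\hat u_\pm=1$. Until absorption, the sign of $Y$ therefore agrees with the chain that leaves $\pm$ at the points of $N$ with $\hat u_\pm>1$. That chain has rates $\lambda_\pm$. This proves the second inequality in \eqref{cross} and the last assertion. The first inequality follows from \eqref{budget} and Lemma \ref{lem:chain}(iii).
\end{proof}

\subsection{Extremal markets.}

The lower bound $\PP(K^h\leq k)$ depends only on the solution of \eqref{Ric}. We now show that this solution can be prescribed, and that the bound cannot be improved even when the solution is known.

\begin{prop}\label{prop:extremal}
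Let $h_\pm$ be Borel functions on $[0,T]$ that are bounded and bounded away from zero. Put $P_{\pm,t}=\exp(-\int_t^Th_\pm\dd s)$ and $r_\pm=P_\mp/P_\pm$. For every $u>1$ and $\varepsilon\in(0,1)$, there is a two-stock market with an equivalent martingale measure in which $(P_+,P_-)$ solves \eqref{Ric}, $C$ has the law of $K^\lambda$, and
\begin{equation}\label{rates}
\lambda_\pm=\frac{(1-\varepsilon)h_\pm}{1+r_\pm(u^2-1)},\qquad\gamma_\pm=r_\pm(u-1)^2\lambda_\pm .
\end{equation}
For every $k$, these markets satisfy
\[
\lim_{\varepsilon\downarrow0,\ u\uparrow\infty}\frac{1+\Theta_k^2}{1+\Theta^2}
=\lim_{\varepsilon\downarrow0,\ u\downarrow1}\PP(C\leq k)=\PP(K^h\leq k).
\]
If $h_+=h_-$ is constant, their coefficients are constant.
\end{prop}

\begin{proof}
Define $\lambda_\pm$ by \eqref{rates}, and let $b_\pm=\varepsilon h_\pm+\lambda_\pm u(1+r_\pm(u-1))$. Take independent Brownian motions $W_\pm$ and Poisson processes $N_\pm$ with intensities $\lambda_{\pm,t}$. The latter are obtained by thinning one Poisson measure on two disjoint bounded intervals. Label the stocks $-$ and $+$, with returns
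\begin{equation}\label{market}
\mathrm dR_{\pm,t}=\mp\frac1{2u}\Big(b_{\pm,t}\dd t+\sqrt{\varepsilon h_{\pm,t}}\dd W_{\pm,t}+u\dd\widetilde N_{\pm,t}\Big).
\end{equation}
The jumps have size $\mp1/2$, and $\sigma$ has a bounded inverse. So Assumption \ref{ass} holds, and Girsanov's theorem gives an equivalent martingale measure.

The function $J_\pm$ is a sum of one term for each stock. The term of stock $\mp$ is negative for any positive holding, so that stock is not held. Holding the amount $2us$ of stock $\pm$ contributes
\[
2b_\pm s-\varepsilon h_\pm s^2-\lambda_\pm g_{r}(us).
\]
At $r=r_{\pm,t}$, the derivative of this concave function vanishes at $s=1$, by the choice of $b_\pm$. Its value there is
\[
\varepsilon h_\pm+\lambda_\pm\big(1+r_\pm(u^2-1)\big)=h_\pm .
\]
Hence $(P_+,P_-)$ solves \eqref{Ric}. Moreover, $\hat u_\pm$ equals $u$ at the jumps of $N_\pm$ and zero otherwise. This proves \eqref{rates} and identifies the law of $C$.

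The functions $r_\pm$ are bounded and bounded away from zero. So $\gamma\to h$ uniformly in the first limit, and $\lambda\to h$ uniformly in the second. Now apply Theorem \ref{thm:sandwich} and Lemma \ref{lem:chain}(iii).
\end{proof}

\subsection{The worst case for a given efficient frontier.}

Let $\cM(L)$ be the class of markets, with any number of stocks, for which $\log(1+\Theta^2)=L$. They all have the same efficient frontier. Let $\cM_c(L)$ be the subclass whose coefficients do not depend on time.

\begin{thm}\label{thm:main}
For every $L>0$ and every integer $k\geq0$,
\begin{equation}\label{main}
\inf_{\cM(L)}(1+\Theta_k^2)=\sum_{j=0}^{\lfloor k/2\rfloor}\frac{L^j}{j!},\qquad
\inf_{\cM(L)}\PP(C\leq k)=e^{-L}\sum_{j=0}^{\lfloor k/2\rfloor}\frac{L^j}{j!}.
\end{equation}
Moreover, $\sup_{\cM(L)}\E[C]=2L$. These values are unchanged if we admit only two-stock markets with an equivalent martingale measure.
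\end{thm}

\begin{proof}
By \eqref{budget} and Lemma \ref{lem:chain}(iv), every market in $\cM(L)$ satisfies
\[
\PP(K^h\leq k)\geq\PP(2\Poi(L)\leq k).
\]
Theorem \ref{thm:sandwich} gives both lower bounds in \eqref{main}, and hence $\E[C]\leq2L$. For the converse, apply Proposition \ref{prop:extremal} with $h_-\equiv L/T$ and $h_+\equiv M$, and then let $M\to\infty$. All these markets belong to $\cM(L)$. Along a diagonal sequence $C$ converges in law to $2\Poi(L)$, so Fatou's lemma gives the claim about $\E[C]$.
\end{proof}

The markets used for the first infimum have time-dependent coefficients. For large $L$ this cannot be avoided.

\begin{thm}\label{thm:const}
For every $L>0$ and every integer $k\geq0$,
\begin{equation}\label{const}
\PP\big(\Poi(L+1)\leq k-29\log(1+L)-3\big)-\frac2{1+L}
\leq\inf_{\cM_c(L)}\frac{1+\Theta_k^2}{1+\Theta^2}\leq\PP\big(\Poi(L)\leq k\big).
\end{equation}
\end{thm}

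We postpone the proof to Section \ref{sec:proof} and first record the consequence for the number of phases. Let $\Phi$ be the standard normal distribution function.

\begin{cor}
Fix $q\in(0,1)$. Let $k(L)$, respectively $k_c(L)$, be the least $k$ such that $\Theta_k^2\geq q\Theta^2$ in every market of $\cM(L)$, respectively $\cM_c(L)$. As $L\to\infty$,
\[
k(L)=2L+2\Phi^{-1}(q)\sqrt L+o(\sqrt L),\qquad
k_c(L)=L+\Phi^{-1}(q)\sqrt L+o(\sqrt L).
\]
\end{cor}

\begin{proof}
The ratios $\Theta_k^2/\Theta^2$ and $(1+\Theta_k^2)/(1+\Theta^2)$ differ by at most $e^{-L}$. By \eqref{main} and the central limit theorem, their infimum over $\cM(L)$ at $k=\lfloor2L+2c\sqrt L\rfloor$ tends to $\Phi(c)$, for each $c\in\R$. By \eqref{const}, the same holds over $\cM_c(L)$ at $k=\lfloor L+c\sqrt L\rfloor$. Monotonicity in $k$ completes the proof.
\end{proof}

By Theorem \ref{thm:phase}, these are also the numbers of steps of the scheme \eqref{Rick} needed to guarantee a variance within a factor $1/q$ of the minimum.

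\begin{remark}
Section \ref{sec:one} and Theorem \ref{thm:sandwich} use only that $\R^m_+$ is a closed convex cone. So the lower bounds in \eqref{main} hold under any fixed closed convex cone constraint.
\end{remark}

\section{Proof of Theorem \ref{thm:const}.}\label{sec:proof}

The upper bound follows from Proposition \ref{prop:extremal} with $h_+=h_-\equiv L/T$ and Lemma \ref{lem:chain}(iv).

For the lower bound, fix a market in $\cM_c(L)$. Write $\ell=\log(1+L)$ and, as before, $w^k_\pm=P_\pm/P^k_\pm$. The function $s=\log(P_-/P_+)$ solves the autonomous equation
\[
\dot s=h_--h_+=f_-(e^{-s})-f_+(e^s),
\]
whose right side is locally Lipschitz. Hence $h_+-h_-$ is everywhere positive, everywhere negative, or identically zero. If $h_+\leq h_-$, then \eqref{sand} and Lemma \ref{lem:chain} give $w^k_{-,0}\geq\PP(\Poi(L)\leq k)$, which is more than we need.

Suppose from now on that $h_+>h_-$. We split $[0,T]$ into an initial interval on which $h_+$ is close to $h_-$, and a final interval on which the integral of $\gamma_-$ is small.

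\medskip
\emph{Step 1: the splitting time.} By the last assertion of Lemma \ref{lem:driver},
\[
\dot h_+=\gamma_+(h_+-h_-)\geq0,\qquad\dot h_-=-\gamma_-(h_+-h_-).
\]
So $\eta=1-h_-/h_+$ takes values in $(0,1]$ and satisfies $\dot\eta\geq\gamma_-\eta$. Let
\[
t_1=\inf\{t\in[0,T]:\eta_t\geq1/(1+L)\}\wedge T,\qquad L_1=\int_{t_1}^Th_-\dd t,\qquad\Gamma_t=\int_t^T\gamma_-\dd t'.
\]
If $t_1<T$, then $\Gamma_{t_1}\leq\log(\eta_T/\eta_{t_1})\leq\ell$. In all cases,
\begin{equation}\label{split}
\Gamma_{t_1}\leq\ell,\qquad h_+\leq(1+1/L)h_-\ \text{ on }[0,t_1).
\end{equation}

\emph{Step 2: the final interval.} Put $\Delta^k_\pm=1/w^k_\pm-1\geq0$. For $k\geq1$, equation \eqref{wdot} and the lower bound in \eqref{Db} give
$\dot\Delta^k_\pm\geq\gamma_\pm(\Delta^k_\pm-\Delta^{k-1}_\mp)$. Since $\Delta^k_{\pm,T}=0$,
\[
\Delta^k_{\pm,t}\leq\int_t^T\gamma_{\pm,t'}\exp\Big(-\int_t^{t'}\gamma_\pm\Big)\Delta^{k-1}_{\mp,t'}\dd t'.
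\]
In particular,
\[
\Delta^k_{+,t}\leq\sup_{[t,T]}\Delta^{k-1}_-,\qquad
\Delta^k_{-,t}\leq\int_t^T\gamma_-\Delta^{k-1}_+\dd t'.
\]
On $[t_1,T]$ we have $\Delta^0_-\leq e^{L_1}$. Induction then gives, for $j\geq0$ and $t\in[t_1,T]$,
\[
\max\{\Delta^{2j}_{-,t},\Delta^{2j+1}_{+,t}\}\leq e^{L_1}\frac{\Gamma_t^j}{j!}\leq\exp(L_1+e^4\ell-4j).
\]
Take $j=\lceil L_1/4+14\ell\rceil$. Since $e^4<55$, the right side is at most $1/(1+L)$. Put $k_1=2j+1$. As $w^k_\pm$ is nondecreasing in $k$, we obtain
\begin{equation}\label{k1}
k_1\leq\frac{L_1}2+28\ell+3,\qquad
w^k_{\pm,t_1}\geq\kappa:=1-\frac1{1+L}\quad\text{for all }k\geq k_1.
\end{equation}

\emph{Step 3: the initial interval.} By \eqref{wineq}, \eqref{split} and \eqref{k1}, the functions $w^{k_1+i}_\pm/\kappa$, $i\geq0$, satisfy the hypothesis of Lemma \ref{lem:chain}(i) on $[0,t_1]$, with both rates equal to $(1+1/L)h_-$. The integral of this rate is at most $L+1-L_1$. So, if $\Pi$ is Poisson with that mean,
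\[
w^k_{-,0}\geq\kappa\,\PP(\Pi\leq k-k_1)\geq\PP(\Pi\leq k-k_1)-\frac1{1+L}.
\]
This is trivially true for $k<k_1$ too. Let $\Pi'$ be an independent Poisson variable with mean $L_1$. Since $1-e^{-1}>1/2$,
\[
\PP(\Pi'<L_1/2-\ell)\leq e^{L_1/2-\ell}\,\E[e^{-\Pi'}]\leq\frac1{1+L}.
\]
If $\Pi+\Pi'\leq k-29\ell-3$ and $\Pi'\geq L_1/2-\ell$, then $\Pi\leq k-k_1$ by \eqref{k1}. As $\Pi+\Pi'$ is Poisson with mean $L+1$, the lower bound in \eqref{const} follows. \qed

\section{Examples.}\label{sec:ex}

\subsection{Repeated crossings with constant coefficients.}

With one stock and constant $\mu>0$, \eqref{vbound} forces $\hat v_+=0$. The efficient wealth is then frozen after its first crossing, so $C\leq1$.\footnote{The one-stock example in \cite[Section 6.1]{SX} describes a change of sign at every jump. Its wealth equation has the coefficient $(X_{t-}-d^*)^-$, so only the first change takes place. This does not affect \cite[Theorem 4.3]{SX}.} With a second stock, constant coefficients already produce the extreme law of Theorem \ref{thm:main}.

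\begin{prop}\label{prop:cross}
For every $L>0$, there is a sequence of two-stock markets in $\cM_c(L)$, each with an equivalent martingale measure, along which $C$ converges in law to $2\Poi(L)$.
\end{prop}

\begin{proof}
Let $0<\varepsilon<L/(4T)$. Take independent Brownian motions $W_\pm$ and Poisson processes $N_\pm$ with constant intensities $a_\pm>0$, and set
\[
\mathrm dR_{\pm,t}=\mp\tfrac12\big((a_\pm+2\varepsilon)\dd t+\sqrt\varepsilon\dd W_{\pm,t}+\mathrm d\widetilde N_{\pm,t}\big).
\]
As in Proposition \ref{prop:extremal}, an equivalent martingale measure exists, and
\[
f_\pm(r)=\max_{s\geq0}\big\{2(a_\pm+2\varepsilon)s-\varepsilon s^2-a_\pm g_r(s)\big\}
=a_\pm+3\varepsilon+\frac{\varepsilon^2}{\varepsilon+a_\pm r}.
\]
The maximizer is $s=1+\varepsilon/(\varepsilon+a_\pm r)>1$. So every jump of the stock currently held is a crossing, and $C$ has the law of $K^a$.

Since $a_-\leq f_-\leq a_-+4\varepsilon$, continuity provides $a_-\in[L/T-4\varepsilon,L/T]$ with $-\log P_{-,0}=L$. Let $\varepsilon\to0$ and then $a_+\to\infty$, and apply Lemma \ref{lem:chain}(iii) and (iv).
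\end{proof}

\subsection{A market with explicit solution to \eqref{Ric}.}\label{sec:sym}

The need for many phases is not confined to the limits in Proposition \ref{prop:extremal}. Take $h_\pm\equiv h=L/T$, $u=2$ and $\varepsilon=1/2$ in \eqref{market}. Then
\[
\mathrm dR_{\pm,t}=\mp\tfrac14\big(h\dd t+\sqrt{h/2}\dd W_{\pm,t}+2\dd\widetilde N_{\pm,t}\big),
\]
where $N_\pm$ have intensity $h/8$. Half of each stock's variance is Brownian. Here $P_{\pm,t}=e^{-h(T-t)}$ and $\lambda_\pm=\gamma_\pm=h/8$. Each jump of the stock currently held reflects the wealth in $d^*$. By Theorem \ref{thm:sandwich}, $C$ has the law of $\Poi(L/8)$, and
\begin{equation}\label{sym}
\frac{P_{-,0}}{P^k_{-,0}}=\frac{1+\Theta_k^2}{1+\Theta^2}\leq\PP\big(\Poi(L/8)\leq k\big).
\end{equation}
Note also that $f_+=f_-$, so $P^k_+=P^k_-$ for all $k$.

\subsection{Random drift.}\label{sec:random}

The definitions of Section \ref{sec:pf} and Lemma \ref{lem:cone} do not require deterministic coefficients. The lower bound on $\Theta_k$ in Theorem \ref{thm:main} does.

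\begin{prop}\label{prop:random}
For every integer $k\geq1$ and every $\varepsilon>0$, there is a two-stock model with $\Theta\geq1/\varepsilon$ and $\Theta_k\leq\varepsilon$. It satisfies Assumption \ref{ass}, except that $\mu$ is a bounded predictable process.
\end{prop}

\begin{proof}
After rescaling time, let $T=2$. Place the market of Subsection \ref{sec:sym} on $(1,2]$, and write $p=P_{\pm,1}$ and $p_k=P^k_{\pm,1}$ for its solutions at time $1$. By \eqref{sym}, the number $\eta=\sqrt{p/p_k}$ can be made as small as we wish.

Choose $B\geq1$, and define $a$ by $aB^2=\eta/p$. Let $N_0$ be a Poisson process with intensity $a$ and $W_0$ a Brownian motion, independent of each other and of the noise on $(1,2]$. Let $\zeta$ be the first jump time of $N_0$, and $A=\{\zeta\leq1\}$. On $[0,1]$, the first stock has return
\[
(1+aB)\one_{\{t\leq\zeta\}}\dd t+\sqrt\eta\dd W_{0,t}+B\dd\widetilde N_{0,t},
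\]
and the return of the second is a further independent Brownian motion. On $(1,2]$, use the market above with its drift multiplied by $\one_A$. Let $Y=X-x-1$.

To bound $\Theta$, keep one unit of money in the first stock until $\zeta\wedge1$, and hold no stock for the rest of $[0,1]$. Then
\[
Y_1=-1+\zeta\wedge1+B\one_A+\sqrt\eta\,W_{0,\zeta\wedge1}.
\]
Afterwards use \eqref{feed} on $A$, and do not trade on $A^c$. Since $\PP(A)\leq a$,
\[
\E[Y_2^2]=\E[Y_1^2\one_{A^c}]+p\,\E[Y_1^2\one_A]\leq\eta+paB^2=2\eta.
\]
By Lemma \ref{lem:cone}, $1+\Theta^2\geq1/(2\eta)$.

Now take any $\pi\in\cU_k$. On $A^c$ its wealth is a martingale after time $1$. On $A$ it has $k$ phases on $(1,2]$, with stopping times $\tau_j\vee1$. Since $\phi^k_-(1,y)\geq p_ky^2$, the bound \eqref{lower}, started at time $1$, gives
\begin{equation}\label{after}
\E[Y_2^2]\geq\E[Y_1^2\one_{A^c}]+p_k\E[Y_1^2\one_A].
\end{equation}
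On $[0,1]$, consider the bounded signed martingale
\[
Z_t=e^{(a+1/B)(t\wedge\zeta)}\Big(\one_{\{t<\zeta\}}-\frac1{aB}\one_{\{t\geq\zeta\}}\Big),\qquad
\mathrm dZ_t=-\Big(1+\frac1{aB}\Big)Z_{t-}\one_{\{t\leq\zeta\}}\dd\widetilde N_{0,t}.
\]
We have $\mathrm d\langle Z,Y\rangle_t=-Z_{t-}\pi_t^\top\mu_t\dd t$. So $ZY$ is a martingale, and $\E[Z_1Y_1]=-1$. The Cauchy--Schwarz inequality and \eqref{after} yield
\[
\frac1{\E[Y_2^2]}\leq\E[Z_1^2\one_{A^c}]+\frac{\E[Z_1^2\one_A]}{p_k}
\leq e^{2(a+1/B)}\Big(1+\frac1{aB^2p_k}\Big)=e^{2(a+1/B)}(1+\eta).
\]
By Lemma \ref{lem:cone}, the right side bounds $1+\Theta_k^2$. First choose $\eta$ small. Then choose $B$ large, which makes $a=\eta/(pB^2)$ small as well. Both claims follow.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} J. Bi and J. Guo, Optimal mean-variance problem with constrained controls in a jump-diffusion financial market for an insurer. \emph{J. Optim. Theory Appl.} 157 (2013), 252--275.

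\bibitem{CRS} A. \v{C}ern\'y, J. Ruf and M. Schweizer, Dynamically optimal portfolios for monotone mean--variance preferences. arXiv:2503.08272.

\bibitem{CLL} X. Cui, D. Li and X. Li, Mean-variance policy for discrete-time cone-constrained markets: Time consistency in efficiency and the minimum-variance signed supermartingale measure. \emph{Math. Finance} 27 (2017), 471--504.

\bibitem{CLWZ} X. Cui, D. Li, S. Wang and S. Zhu, Better than dynamic mean-variance: Time inconsistency and free cash flow stream. \emph{Math. Finance} 22 (2012), 346--378.

\bibitem{CS} C. Czichowsky and M. Schweizer, Cone-constrained continuous-time Markowitz problems. \emph{Ann. Appl. Probab.} 23 (2013), 764--810.

\bibitem{DHP} B. Djehiche, S. Hamad\`ene and A. Popier, A finite horizon optimal multiple switching problem. \emph{SIAM J. Control Optim.} 48 (2009), 2751--2770.

\bibitem{HSX} Y. Hu, X. Shi and Z. Q. Xu, Comparison theorems for multi-dimensional BSDEs with jumps and applications to constrained stochastic linear-quadratic control. arXiv:2311.06512.

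\bibitem{HZ} Y. Hu and X. Y. Zhou, Constrained stochastic LQ control with random coefficients, and application to portfolio selection. \emph{SIAM J. Control Optim.} 44 (2005), 444--466.

\bibitem{LN} D. Li and W.-L. Ng, Optimal dynamic portfolio selection: Multiperiod mean-variance formulation. \emph{Math. Finance} 10 (2000), 387--406.

\bibitem{LZL} X. Li, X. Y. Zhou and A. E. B. Lim, Dynamic mean-variance portfolio selection with no-shorting constraints. \emph{SIAM J. Control Optim.} 40 (2002), 1540--1555.

\bibitem{Ma} H. Markowitz, Portfolio selection. \emph{J. Finance} 7 (1952), 77--91.

\bibitem{Pr} P. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd ed. Springer, 2005.

\bibitem{SX} X. Shi and Z. Q. Xu, Mean-variance portfolio selection in jump-diffusion model under no-shorting constraint: A viscosity solution approach. arXiv:2406.03709.

\bibitem{ZL} X. Y. Zhou and D. Li, Continuous-time mean-variance portfolio selection: A stochastic LQ framework. \emph{Appl. Math. Optim.} 42 (2000), 19--33.

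\end{thebibliography}

\end{document}
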